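# Attaining the asymptotic variance of the particle filter with finitely many particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Error assessment and tuning of particle filters rest on an asymptotic variance formula, which can be misleading at a given number of particles. We introduce a filter whose particles form families with disjoint ancestry, the size of each family being regulated by the others. For every Feynman–Kac model with positive potentials, every horizon and every nominal allocation of particles, its unnormalized estimates are unbiased, with variance at most the value given by the asymptotic formula. No boundedness or mixing is assumed, but the cost is random. If the formula predicts a logarithmically small relative variance for every intermediate normalizing constant, a version with a deterministic budget has essentially the nominal cost. Given an upper bound on the asymptotic variance, it satisfies a Gaussian deviation bound with the sharp constant. When the terms of the formula are bounded at all times, this determines the minimax cost of estimating a normalizing constant, including its leading constant at high accuracy and confidence. Adaptive particle numbers are necessary. If only the terms for the final time $n$ are bounded, by a sufficiently large constant, order $n^2$ simulations suffice, whereas every algorithm with particle numbers fixed in advance needs order $n^3/\log^3 n$.

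## 1 Introduction

The central limit theorem for particle filters (Del Moral and Guionnet, 1999; Chopin, 2004) expresses the asymptotic variance as a sum with one term for each time step. Chan and Lai (2013) estimated this sum from a single run. Lee and Whiteley (2018) also estimated its individual terms, and used them to allocate particles across time. The formula describes a limit in which the model is fixed and the number of particles diverges. In applications that number is often comparable with the horizon $n$, and the exact second moment has $2^{n+1}$ terms, of which the formula retains $n+2$. We ask whether the accuracy promised by the formula can be obtained at a given number of particles, using no information about the model beyond the formula itself.

Existing finite-sample results that allow a number of particles linear in $n$ use more information. Examples are uniform bounds on the Feynman–Kac semigroup (Cérou et al., 2011), multiplicative drift conditions (Whiteley, 2013) and stability in higher $L^p$ norms (Schweizer, 2012). The concentration inequalities of Del Moral and Rio (2011) also rely on uniform bounds. Closer to our hypotheses, Aldous and Vazirani (1994) analysed a particle search algorithm under second moment conditions, with a polynomial loss in the horizon. Golowich et al. (2026) obtained sampling guarantees from chi-squared and coverage conditions with order $n^2$ particles, and hence cost $n^3$. Le Fay et al. (2026) obtained cost of order $n^3$ for the normalizing constant of a waste-free sampler, under chi-squared and spectral gap conditions. For a single step the problem is that of estimating a mean with finite variance, whose sharp solution is due to Catoni (2012); see Block and Shetty (2026) for other divergences.

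We answer the question by changing how the population size is controlled. For the resulting filter, the asymptotic formula is an upper bound on the true variance in every model with positive potentials (Theorem 1). When the formula predicts accurate estimation of all intermediate normalizing constants, Gaussian deviation bounds are available at essentially the nominal cost, as is the variance bound (Theorems 2 and 3). The allocation considered by Lee and Whiteley, used as the nominal allocation, is then asymptotically minimax among all simulation algorithms (Theorem 4). Lower bounds show that neither the condition on intermediate times nor the adaptation of particle numbers can be dropped (Theorems 5 and 6).

Our starting point is Lee and Whiteley's identity, by which pairs of particles with different time-zero ancestors give unbiased estimates of products; see also Cérou et al. (2026). They use such pairs to measure the variance, and we use them to control it. Regulating a branching population by pilot or running estimates of the normalizing constants is an established idea (Grassberger, 1997; Botev and Kroese, 2012; Paige et al., 2014). What we add is a rule under which both error and cost are controlled by second moments alone.

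## 2 Particle filters

### 2.1 Notation and conventions

Measures and kernels act on functions in the usual way, written $\mu(\varphi)$ and $Q(\varphi)$, and $[m]=\{1,\ldots,m\}$. The symbol $C$ denotes a positive universal constant that may change between appearances. The cost of an algorithm is the number of particles it samples. Proofs are in the appendix.

### 2.2 Feynman–Kac models and the nominal variance

Fix $n\ge1$ and a measurable space $\mathsf X$. Let $M_0$ be a probability measure, $M_1,\ldots,M_n$ Markov kernels, and $G_0,\ldots,G_{n-1}$ strictly positive measurable functions, which need not be bounded. Put
$$
Q_p(x,\mathrm dx')=G_{p-1}(x)M_p(x,\mathrm dx'),\qquad Q_{p,q}=Q_{p+1}\cdots Q_q,\qquad Q_{p,p}=\mathrm{Id}.
$$
Let $\gamma_p=M_0Q_{0,p}$ and $z_p=\gamma_p(1)$. We assume that each $z_p$ is finite and set $\eta_p=\gamma_p/z_p$.

A nominal allocation is a sequence of positive numbers $N_0,\ldots,N_n$, with nominal cost $T=\sum_pN_p$. For $\varphi\in L^1(\eta_q)$ define, with values in $[0,\infty]$,
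$$
v_{p,q}(\varphi)=\frac{z_p^2}{z_q^2}\operatorname{var}_{\eta_p}\{Q_{p,q}(\varphi)\},\qquad
S_q(\varphi)=\sum_{p=0}^q\frac{v_{p,q}(\varphi)}{N_p},\qquad S_*=\max_{q\le n}S_q(1).\tag{1}
$$
The $v_{p,n}(\varphi)$ are the terms estimated by Lee and Whiteley (2018). For the standard filter with $N_p$ particles at time $p$, the central limit theorem predicts variance $z_n^2S_n(\varphi)$ for the estimate of $\gamma_n(\varphi)$, and $S_n\{\varphi-\eta_n(\varphi)\}$ for that of $\eta_n(\varphi)$. We call $S_n$ the nominal variance. Its square root is a seminorm, and $v_{q,q}(1)=0$.

### 2.3 Particle approximations with regulated families

The algorithm has an even number $K$ of families and a budget factor $B\in[1,\infty]$. Families never exchange particles.

**Algorithm 1.** *The regulated particle filter.* At each time $p=0,\ldots,n$:

1. For each $k\in[K]$, set $\nu_p^k=M_0$ if $p=0$ and $\nu_p^k=\gamma_{p-1}^kQ_p$ otherwise. Set $Z_p^k=\nu_p^k(1)$.
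2. Let $L_p$ be the average of the $K/2$ smallest of $Z_p^1,\ldots,Z_p^K$, and set $R_p^k=N_pZ_p^k/(KL_p)$.
3. For each $k\in[K]$:

   (a) Call family $k$ active at time $p$ if $\sum_{r\le p}R_r^k\le BT/K$. Set $N_p^k=\lceil R_p^k\rceil$ if it is active, and $N_p^k=1$ otherwise.

   (b) Sample $\zeta_p^{k,i}$, $i\in[N_p^k]$, independently from $\nu_p^k/Z_p^k$, and set $\gamma_p^k=(Z_p^k/N_p^k)\sum_i\delta_{\zeta_p^{k,i}}$.

For $p\ge1$, step 3(b) is the usual multinomial step within a family: choose a parent with probability proportional to $G_{p-1}$ and move it with $M_p$. Each family is therefore a standard filter with random particle numbers. The total cost satisfies
$$
\sum_{p,k}N_p^k\le BT+K(n+1).\tag{2}
$$

### 2.4 A variance bound

Our first result concerns the average $\bar\gamma_n=K^{-1}\sum_k\gamma_n^k$.

**Theorem 1.** *Let $B=\infty$. For any nominal allocation, any even $K$ and any $\varphi\in L^1(\eta_n)$ with $S_n(\varphi)<\infty$:*

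1. *$E\{\bar\gamma_n(\varphi)\}=\gamma_n(\varphi)$;*
2. *$\operatorname{var}\{\bar\gamma_n(\varphi)/z_n\}\le S_n(\varphi)$;*
3. *$\{K(K-1)\}^{-1}\sum_k\{\gamma_n^k(\varphi)-\bar\gamma_n(\varphi)\}^2$ is an unbiased estimator of $\operatorname{var}\{\bar\gamma_n(\varphi)\}$.*

In the standard filter, the mass carried by a particle is proportional to the filter's own estimate of $z_p$. A large error can therefore amplify later errors, which is the source of the higher-order terms in the second moment. In Algorithm 1 the mass of a particle is bounded in terms of the other families. These are uncorrelated with its own family, so no such terms arise. Theorem 1 does not bound the cost; we do that in Section 4.

## 3 Moment properties of the families

### 3.1 Lack of bias and of correlation

Let $\mathcal F_p$ be generated by the particles up to time $p$, with $\mathcal F_{-1}$ trivial. The quantities $\nu_p^k$, $L_p$ and $N_p^k$ are $\mathcal F_{p-1}$-measurable. The next lemma is the form taken here by Lee and Whiteley's identity.

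**Lemma 1.** *For any $B$, any $j\ne k$ and measurable $f,g\ge0$,*
$$
E\{\nu_p^k(f)\}=\gamma_p(f),\qquad E\{\nu_p^j(f)\nu_p^k(g)\}=\gamma_p(f)\gamma_p(g).
$$
*The same identities hold with $\gamma_p^j,\gamma_p^k$ in place of $\nu_p^j,\nu_p^k$.*

In particular, $\gamma_p$-null sets may be ignored. For $\varphi\in L^1(\eta_q)$ and $p\le q$, write $f_{p,q}=Q_{p,q}(\varphi)/z_q$ and $d_{p,q}=\{f_{p,q}-\eta_p(f_{p,q})\}^2$, so that $z_p\gamma_p(d_{p,q})=v_{p,q}(\varphi)$. The error of a family is a sum of martingale differences:
$$
\frac{\gamma_q^k(\varphi)-\gamma_q(\varphi)}{z_q}=\sum_{p=0}^q\Delta_{p,q}^k(\varphi),\qquad
\Delta_{p,q}^k(\varphi)=(\gamma_p^k-\nu_p^k)(f_{p,q}).\tag{3}
$$
A variance is at most the mean squared deviation from any constant. Hence
$$
E\{\Delta_{p,q}^k(\varphi)^2\mid\mathcal F_{p-1}\}\le\frac{Z_p^k}{N_p^k}\,\nu_p^k(d_{p,q})\le\frac{KL_p}{N_p}\,\nu_p^k(d_{p,q}),\tag{4}
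$$
where the second inequality holds when family $k$ is active at time $p$.

### 3.2 Products of quadratic functions

Fix $\theta\in(0,1/10]$. Let $\tau$ be the first $p\le n$ with $|L_p/z_p-1|>\theta$, and $\tau=\infty$ if there is none. Define the stopped errors
$$
D_q^k(\varphi)=\sum_{p=0}^q\mathbb I\{p<\tau,\ k\text{ is active at time }p\}\,\Delta_{p,q}^k(\varphi).\tag{5}
$$
These are dependent across families. Nevertheless, they satisfy the product bound that would hold for independent centred variables with variance $(1+\theta)KS_q(\varphi)$.

**Lemma 2.** *Let $(q_j,\varphi_j)$, $j\in[J]$, satisfy $S_{q_j}(\varphi_j)<\infty$, and put $D^k=\{D_{q_j}^k(\varphi_j)\}_{j\in[J]}$. Suppose that*
$$
F(x)=\alpha+\sum_{j\in[J]}(\beta_jx_j+\kappa_jx_j^2),\qquad\kappa_j\ge0,
$$
*is non-negative on $\mathbb R^J$. Then*
$$
E\Big\{\prod_{k\in[K]}F(D^k)\Big\}\le\Big\{\alpha+(1+\theta)K\sum_{j\in[J]}\kappa_jS_{q_j}(\varphi_j)\Big\}^K.
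$$

The lemma transfers Chernoff arguments based on quadratic majorants from independent samples to the families. It also resolves a circularity: the families are accurate while $L_p$ is accurate, and $L_p$ is accurate while most families are.

## 4 Guarantees at the nominal cost

### 4.1 Gaussian deviation bounds

Let $\delta\in(0,1)$ and $\ell=\log(4/\delta)$. We shall assume
$$
K\ge\frac4\theta\log\frac{4(n+1)}{\delta},\qquad 10K^2S_*\le\theta^3\ell.\tag{6}
$$
For fixed $\theta$ and $\delta=1/n$, this asks for $K$ of order $\log n$ and for $S_*$ to be at most a small multiple of $1/\log n$. If the $v_{p,q}(1)$ are bounded, order $n\log n$ particles per step suffice.

We combine the families by the method of Catoni (2012), with the influence function of Catoni and Giulini (2017):
$$
\psi(x)=x-x^3/6\quad(|x|\le\sqrt2),\qquad \psi(x)=\operatorname{sign}(x)\,2\sqrt2/3\quad(|x|>\sqrt2).
$$
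Given $s>0$, put $\lambda=(2\ell)^{1/2}/(Ks)$. Let $\tilde\gamma_n(\varphi)$ and $\tilde\eta_n(\varphi)$ be the smallest solutions $t$ of, respectively,
$$
\sum_{k\in[K]}\psi\Big\{\lambda\,\frac{\gamma_n^k(\varphi)-t}{L_n}\Big\}=0,\qquad
\sum_{k\in[K]}\psi\Big\{\lambda\,\frac{\gamma_n^k(\varphi-t)}{L_n}\Big\}=0.\tag{7}
$$
Both sums are continuous and non-increasing in $t$, and both change sign.

**Theorem 2.** *Let $\theta\in(0,1/10]$, suppose that (6) holds, and take $B=1+2\theta$, so that the cost is always at most $(1+2\theta)T+K(n+1)$. For any $\varphi\in L^1(\eta_n)$, each of the following holds with probability at least $1-\delta$:*

1. *$|L_p/z_p-1|\le\theta$ for all $p\le n$;*
2. *$|\tilde\gamma_n(\varphi)-\gamma_n(\varphi)|/z_n\le(1+5\theta)\,s\,(2\ell)^{1/2}$, provided $S_n(\varphi)\le s^2$;*
3. *$|\tilde\eta_n(\varphi)-\eta_n(\varphi)|\le(1+5\theta)\,s\,(2\ell)^{1/2}$, provided $S_n\{\varphi-\eta_n(\varphi)\}\le s^2$;*
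4. *the median of $\gamma_n^1(\varphi),\ldots,\gamma_n^K(\varphi)$ is within $3z_n\{KS_n(\varphi)\}^{1/2}$ of $\gamma_n(\varphi)$.*

As $\delta\to0$, $(2\ell)^{1/2}$ is asymptotic to the two-sided normal quantile. Parts 2 and 3 thus give finite-sample intervals of nearly the width suggested by the central limit theorem, with no moment assumption beyond (1). Part 4 gives up the sharp constant, and its estimator needs no value of $s$.

### 4.2 An unbiased estimator with controlled expected cost

Pseudo-marginal methods require a non-negative unbiased estimator, and benefit from a variance bound. To obtain these with finite expected cost, we regulate a single family by pilot runs that are simulated only when needed.

**Algorithm 2.** *Regulation by pilot runs.* Let $L_{0:n}^{(1)},L_{0:n}^{(2)},\ldots$ come from independent runs of Algorithm 1 with nominal allocation $\theta N_{0:n}$ and $B=1+2\theta$. Put
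$$
L_{p,J}=(1-\theta)\sum_{j=1}^J\theta^{j-1}L_p^{(j)}.
$$
Run one further family, with masses $Z_p$ and output $\gamma_n^\circ$. At time $p$ it uses $\lceil N_pZ_p/L_{p,J_p}\rceil$ particles, where $J_p$ is the least $J\ge1$ such that $N_pZ_p/L_{p,J}\le JT$.

**Theorem 3.** *Let $\theta\in(0,1/10]$.*

1. *For any $\varphi\in L^1(\eta_n)$, $E\{\gamma_n^\circ(\varphi)\}=\gamma_n(\varphi)$ and $\operatorname{var}\{\gamma_n^\circ(\varphi)/z_n\}\le S_n(\varphi)$.*
2. *If (6) holds with $\delta=\theta^2/(n+1)$ and with $S_*/\theta$ in place of $S_*$, the expected cost, including all pilots, is at most $(1+8\theta)T+3K(n+1)$.*

## 5 Optimal allocation

### 5.1 The minimax cost

We now compare Algorithm 1 with all simulation algorithms. A *call* names a time $p$ and, if $p\ge1$, a state $x$ returned by an earlier call at time $p-1$. It returns a fresh draw from $M_p(x,\cdot)$, or from $M_0$ if $p=0$, together with its potential if $p<n$. An algorithm may choose each call using external randomness and everything it has seen, and may revisit earlier times.

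For a class $\mathcal M$ of models, let $\mathsf T(\mathcal M,\varepsilon,\delta)$ be the smallest bound on the number of calls with which some algorithm achieves
$$
\operatorname{pr}(|\hat z/z_n-1|>\varepsilon)\le\delta\quad\text{for every model in }\mathcal M.
$$
State spaces are Borel subsets of $\mathbb R$. Given $a_0,\ldots,a_{n-1}>0$, let $\mathcal A(a_{0:n-1})$ consist of the models with $v_{p,q}(1)\le a_p$ for all $p<q\le n$. Put $A=\sum_pa_p^{1/2}$.

**Theorem 4.** *Along any sequence of values of $(n,a_{0:n-1},\varepsilon,\delta)$ such that $A^2\ge n$, $\delta\to0$ and $\varepsilon\log(n/\delta)/\log(1/\delta)\to0$,*
$$
\mathsf T\{\mathcal A(a_{0:n-1}),\varepsilon,\delta\}=\{2+o(1)\}\,\frac{A^2\log(1/\delta)}{\varepsilon^2}.
$$
*This cost is attained by Algorithm 1 and $\tilde\gamma_n(1)$, with $N_p\propto a_p^{1/2}$ for $p<n$.*

The square-root rule is the Neyman allocation that Lee and Whiteley (2018) obtain by minimizing the asymptotic variance of the standard filter. In Theorem 4 the competitors are arbitrary, and the horizon may be as large as $\exp\{o(1/\varepsilon)\}$.

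### 5.2 Conditions on the final time only

The nominal variance of the estimate of $z_n$ involves only the terms $v_{p,n}(1)$. Let $\mathcal B(a)$ consist of the models with $v_{p,n}(1)\le a$ for all $p$. The asymptotic formula suggests a cost of order $an^2/\varepsilon^2$ for this class. The true order is different.

**Theorem 5.** *Let $a\ge1$ and $\varepsilon\in(0,1/2]$.*

1. *$\mathsf T\{\mathcal B(a),\varepsilon,1/10\}\le Ca^2n^2/\varepsilon^2$. This is achieved by Algorithm 1 with $K=2$ and $B=\infty$, stopped if it exceeds that cost.*
2. *If $a\le\min(n^{1/2},\varepsilon^{-2})$, then $\mathsf T\{\mathcal B(a),\varepsilon,1/10\}\ge a^2n^2/(C\varepsilon^2)$.*

The quadratic dependence on the horizon therefore survives with no assumption on the intermediate variances. The extra factor $a$ shows that no algorithm satisfies the cost bound and part 2 of Theorem 2 with $S_n(1)$ in place of $S_*$.

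### 5.3 Allocations fixed in advance

An algorithm has a *fixed allocation* of cost $T$ if it makes at most $T_p$ calls at time $p$, where $T_0,\ldots,T_n$ are deterministic and sum to $T$. This covers the standard filter with any fixed-size resampling scheme, any number of independent replicates, and any way of combining their output.

**Theorem 6.** *There is a universal constant $a^\star$ with the following property. Let $n\ge2$ and $\varepsilon\in(0,1/2]$. Consider an algorithm with a fixed allocation of cost $T$ that estimates $z_n$ to relative error $\varepsilon$ with probability at least $9/10$.*

1. *If it does so throughout $\mathcal B(a^\star)$, then $T\ge n^3/(C\varepsilon^2\log^3n)$.*
2. *If it does so throughout $\mathcal A(a^\star,\ldots,a^\star)$, then $T\ge n^{9/4}/(C\varepsilon^{3/2})$.*

*The same bounds hold for a two-stage procedure of total cost at most $T$, in which a run with a fixed allocation determines the allocation of a fresh second run.*

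By Theorem 5, Algorithm 1 needs only order $n^2/\varepsilon^2$ calls on either class. Part 1 is sharp up to the logarithm. Indeed, the first inequality in (4) and the Cauchy–Schwarz inequality bound the mean absolute relative error of the standard filter by $\sum_p\{v_{p,n}(1)/N_p\}^{1/2}$, which gives cost of order $n^3/\varepsilon^2$. Compare Golowich et al. (2026, Theorem 3.2).

## 6 Applications and illustrations

### 6.1 A model with infinite variance

Take $n=2$, $\mathsf X=(0,\infty)$ and $G_0(x)=G_1(x)=x$. Let $X_0\sim M_0$ have finite second moment and infinite third moment. Let $M_1(x,\cdot)$ be the gamma distribution with mean $1$ and variance $x$. Then
$$
v_{0,1}(1)=v_{0,2}(1)=\frac{\operatorname{var}(X_0)}{E(X_0)^2},\qquad v_{1,2}(1)=\frac{E(X_0^2)}{E(X_0)},
$$
so Theorems 1–3 apply for large enough allocations.

For the standard filter, the conditional variance of the estimate of $z_2$ given the initial particles is
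$$
\frac{1}{N_0^2N_1}\Big(\sum_i\zeta_0^i\Big)\Big\{\sum_i(\zeta_0^i)^2\Big\}\ge\frac{(\zeta_0^1)^3}{N_0^2N_1}.
$$
Its variance is thus infinite for every allocation.

### 6.2 Hidden Markov models

Let $G_p(x)=g_p(x,Y_p)$, where $g_p$ is a positive observation density, so that $z_n$ is the likelihood of $Y_{0:n-1}$. If the observations come from the model, the final time controls all the intermediate ones.

**Proposition 1.** *If $Y_{0:n-1}$ is generated by the model and the nominal allocation does not depend on it, then $\operatorname{pr}(S_*>t)\le E\{S_n(1)\}/t$ for all $t>0$, where probability and expectation refer to the observations.*

Write $I=\max_pE\{v_{p,n}(1)\}$. For fixed $\theta$ and $\delta=1/n$, condition (6) then holds for any prescribed proportion of data sets below one, with $N_p$ of order $In\log n$. Neither ergodicity of the signal nor stability of the filter is needed. We give two cases in which $I$ is easily bounded.

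Suppose first that $\mathsf X$ has $d$ points. Let $h=z_pQ_{p,n}(1)/z_n$, the density of the smoothing distribution with respect to $\eta_p$. Since $\eta_p(x)h(x)\le1$ and $E\{h(x)\}=1$, we have $I\le d-1$ for arbitrary time-varying transition matrices.

Suppose next that $X_0\sim\mathcal N(0,1)$, $X_p\sim\mathcal N(\beta X_{p-1},1)$ and $Y_p\sim\mathcal N(X_p,1)$. Lee and Whiteley study the case $\beta=0.9$. Let $P$ and $P'$ be the predictive and smoothing variances of $X_p$. A Gaussian integral gives $1+E\{v_{p,n}(1)\}=P/P'$. Moreover $P\le1+\beta^2$, and conditioning additionally on $X_{p+1}$ shows that $1/P'\le1/P+1+\beta^2$. Hence $I\le(1+\beta^2)^2$, even when $|\beta|\ge1$.

## 7 Discussion

### 7.1 Other resampling schemes

The upper bounds use three properties of step 3(b): conditional independence across families, conditional unbiasedness, and (4). They therefore hold with stratified or residual resampling within families, whose conditional variances do not exceed the multinomial one (Douc et al., 2005). The nominal variance remains that of multinomial resampling.

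### 7.2 Final remarks

The guarantees are not uniform in time. When the terms $v_{p,q}(1)$ are of order one, (6) requires more particles than time steps, even for estimating $\eta_n(\varphi)$. The constants have not been optimized, and we have not studied the algorithms numerically.

The sharp intervals need an upper bound $s^2$ on the nominal variance. The allocation and $s$ may be chosen from an independent run using the estimators of Lee and Whiteley (2018). Theorem 1 then holds conditionally on that run, and so does Theorem 2 whenever the chosen values satisfy its hypotheses. Our results do not certify those hypotheses from simulation output.

## Appendix

**Proof of Lemma 1.** Given $\mathcal F_{p-1}$, the measures $\gamma_p^k$ are independent with means $\nu_p^k$. Hence, for $p\ge1$,
$$
E\{\gamma_p^j(f)\gamma_p^k(g)\}=E\{\nu_p^j(f)\nu_p^k(g)\}=E\{\gamma_{p-1}^j(Q_pf)\,\gamma_{p-1}^k(Q_pg)\}.
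$$
Iterate down to $\nu_0^j=\nu_0^k=M_0$. The argument for one family is the same. ∎

**Proof of Theorem 1.** Part 1 follows from Lemma 1. For each $k$, $L_p$ is at most the average of the $K/2$ smallest masses among the other families. Therefore $L_p\le(K-1)^{-1}\sum_{j\ne k}Z_p^j$. By (4) and Lemma 1,
$$
E\{\Delta_{p,n}^k(\varphi)^2\}\le\frac K{N_p}\,z_p\gamma_p(d_{p,n})=\frac{Kv_{p,n}(\varphi)}{N_p}.
$$
By (3), $\operatorname{var}\{\gamma_n^k(\varphi)/z_n\}\le KS_n(\varphi)$. Lemma 1 also shows that the $\gamma_n^k(\varphi)$ are uncorrelated and have a common mean. This gives parts 2 and 3. ∎

**Proof of Lemma 2.** Let $x_p^k$ be the vector obtained from $D^k$ by keeping only the terms of (5) with time index at most $p$. Thus $x_{-1}^k=0$ and $x_n^k=D^k$. With $d_{p,q_j}$ formed from $\varphi_j$, put
$$
g_p=(1+\theta)\frac{Kz_p}{N_p}\sum_{j:\,q_j\ge p}\kappa_jd_{p,q_j}.
$$
The indicator in (5) is $\mathcal F_{p-1}$-measurable, and $L_p\le(1+\theta)z_p$ when it equals one. So (4) gives
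$$
E\{F(x_p^k)\mid\mathcal F_{p-1}\}\le F(x_{p-1}^k)+\nu_p^k(g_p).
$$

For $-1\le p\le n$, define the non-negative variables
$$
U_p^k=F(x_p^k)+\sum_{r=p+1}^n\nu_{p+1}^kQ_{p+1,r}(g_r).
$$
For $0\le p<r$, the measure $\nu_{p+1}^kQ_{p+1,r}=\gamma_p^kQ_{p,r}$ has conditional mean $\nu_p^kQ_{p,r}$. It follows that $E(U_p^k\mid\mathcal F_{p-1})\le U_{p-1}^k$.

Given $\mathcal F_{p-1}$, the variable $U_p^k$ depends only on the new particles of family $k$. Hence $U_p^1,\ldots,U_p^K$ are conditionally independent, and their product is a supermartingale. Finally, $U_n^k=F(D^k)$ and
$$
U_{-1}^k=\alpha+\sum_r\gamma_r(g_r)=\alpha+(1+\theta)K\sum_j\kappa_jS_{q_j}(\varphi_j).\qquad∎
$$

**Proof of Theorem 2.** By (6), $\ell\le\theta K/4$ and $K^2S_*/\theta^2\le\theta\ell/10$. Put
$$
\Gamma^k=\sum_{q=0}^n\frac{N_q}{T}D_q^k(1)^2.
$$

We first show that a family with $\Gamma^k\le\theta^2/4$ is active at every time before $\tau$. Suppose that its first inactive time is $p<\tau$. For $r\le p$ we have $L_r\ge(1-\theta)z_r$. We also have $Z_r^k/z_r=1+D_r^k(1)$, because $\Delta_{r,r}^k(1)=0$. Hence
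$$
(1+2\theta)T<K\sum_{r\le p}R_r^k\le\frac{T\{1+(\Gamma^k)^{1/2}\}}{1-\theta}.
$$
This gives $(\Gamma^k)^{1/2}>\theta-2\theta^2\ge\theta/2$, a contradiction.

*Part 1.* Let $m_q$ count the families with $D_q^k(1)^2+\Gamma^k>\theta^2/4$. On $\{\tau=q\}$, every other family is active before time $q$, and so satisfies $|Z_q^k/z_q-1|\le\theta/2$. If also $m_q\le\theta K/4$, then
$$
(1-\theta/2)^2\le L_q/z_q\le1+\theta/2,
$$
which contradicts $\tau=q$. Thus $\{\tau=q\}\subset\{m_q>\theta K/4\}$.

Apply Lemma 2 to $1+26\theta^{-2}\{D_q^k(1)^2+\Gamma^k\}$, which exceeds $e^2$ for each family counted by $m_q$. This gives
$$
E(e^{2m_q})\le\exp(58K^2S_*/\theta^2)\le e^{\ell}\le e^{\theta K/4}.
$$
By Markov's inequality, $\operatorname{pr}(\tau=q)\le e^{-\theta K/4}$. Summing over $q$ and using (6), we obtain $\operatorname{pr}(\tau<\infty)\le\delta/4$.

*Parts 2 and 3.* We need the inequality
$$
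\exp\{\psi(cx)/c\}\le1+x+(1+4\theta)x^2/2,\qquad x\in\mathbb R,\quad|c^{-1}-1|\le\theta.\tag{8}
$$
On $[-\sqrt2,\sqrt2]$, the derivative of $\log(1+x+x^2/2)-\psi(x)$ is $x^3(2+x)/\{4(1+x+x^2/2)\}$, which has the sign of $x$. Outside this interval $\psi$ is constant and the logarithm increases with $|x|$. Hence $e^{\psi(x)}\le1+x+x^2/2$. Next, $|u\psi'(u)-\psi(u)|\le u^2/2$ for all $u$, so differentiation in $c$ gives
$$
|\psi(cx)/c-\psi(x)|\le|c-1|x^2/2\le(4\theta/3)x^2/2.
$$
Both $\psi(x)$ and $\psi(cx)/c$ are less than $\log3$, and (8) follows.

Let $\varepsilon=(1+5\theta)s(2\ell)^{1/2}$. For part 2, take $t=\gamma_n(\varphi)+\varepsilon z_n$ and $f=\varphi$. For part 3, take $t=\eta_n(\varphi)+\varepsilon$ and $f=\varphi-t$. In both cases
$$
S_n(f)\le(s+\varepsilon S_*^{1/2})^2\le(1+\theta)s^2,
$$
since (6) implies $\varepsilon S_*^{1/2}\le\theta s/3$.

Put $c=z_n/L_n$ and $x^k=\lambda\{D_n^k(f)-\varepsilon\}$. Let $y^k$ be the $k$th summand of the relevant equation in (7), evaluated at $t$ and divided by $c$. On $\{\tau=\infty\}$ we always have $e^{y^k}\le3$, and $y^k=\psi(cx^k)/c$ whenever $\Gamma^k\le\theta^2/4$. Since $1+x+x^2/2\ge1/2$, on this event every family satisfies
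$$
e^{y^k}\le F^k:=1+x^k+(1+4\theta)(x^k)^2/2+10\,\Gamma^k/\theta^2.
$$
If the estimator exceeds $t$, then $\sum_ky^k\ge0$, and so $\prod_kF^k\ge1$.

We have $K\lambda\varepsilon=2(1+5\theta)\ell$, $K^2\lambda^2s^2=2\ell$ and $K\lambda^2\varepsilon^2\le9\theta\ell/4$. Lemma 2 therefore gives
$$
\begin{aligned}
\log E\Big(\prod_kF^k\Big)&\le-K\lambda\varepsilon+\frac{1+4\theta}2\big\{K\lambda^2\varepsilon^2+(1+\theta)^2K^2\lambda^2s^2\big\}+\frac{11K^2S_*}{\theta^2}\\
&\le\ell\Big[-2(1+5\theta)+(1+4\theta)\Big\{\frac{9\theta}8+(1+\theta)^2\Big\}+1.1\,\theta\Big]\le-\ell.
\end{aligned}
$$
The probability that $\tau=\infty$ and the estimator exceeds $t$ is thus at most $\delta/4$. Since $\psi$ is odd, the lower deviation is treated in the same way. Adding $\operatorname{pr}(\tau<\infty)$ proves both parts.

*Part 4.* If $S_n(\varphi)=0$, then $\gamma_n^k(\varphi)=\gamma_n(\varphi)$ almost surely, by Lemma 1 and (3)–(4). Otherwise, let $m$ count the families with $D_n^k(\varphi)^2>9KS_n(\varphi)$ or $\Gamma^k>\theta^2/4$. Applying Lemma 2 to
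$$
1+\frac{2D_n^k(\varphi)^2}{9KS_n(\varphi)}+\frac{8\Gamma^k}{\theta^2}
$$
gives $E(e^m)\le e^{K/4}$. Hence $\operatorname{pr}(m\ge K/2)\le e^{-K/4}\le\delta/4$. On $\{\tau=\infty,\ m<K/2\}$, more than half of the $\gamma_n^k(\varphi)$ lie in the stated interval. ∎

**Proof of Theorem 3.** Condition on the whole sequence of pilots. The final family has predictable particle numbers, so it is conditionally unbiased at every time. The mass of each of its particles at time $p$ is at most $L_{p,\infty}/N_p$. By (3) and the first inequality in (4), the conditional variance of $\gamma_n^\circ(\varphi)/z_n$ is at most $\sum_pL_{p,\infty}\gamma_p(d_{p,n})/N_p$. Each $L_p^{(j)}$ is at most the average mass in its run, so $E(L_{p,\infty})\le z_p$ by Lemma 1. This proves part 1.

Let $J^*$ index the first pilot with $L_p^{(j)}\ge(1-\theta)z_p$ for all $p$. By Theorem 2, $\operatorname{pr}(J^*>j)\le\delta^j$. Put
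$$
W_p=\frac{N_pZ_p}{(1-\theta)^2\theta^{J^*-1}z_p},\qquad W=\sum_pW_p.
$$
For $J\ge J^*$ we have $N_pZ_p/L_{p,J}\le W_p$. Hence $J_p\le J^*+W/T$. Considering separately the cases $J_p\ge J^*$ and $J_p<J^*$, the final family has at most $1+W_p+(J^*-1)T$ particles at time $p$. By (2), the total cost is at most
$$
(J^*+W/T)\{1.2\,\theta T+K(n+1)\}+W+(n+1)\{1+(J^*-1)T\}.
$$
Conditional unbiasedness and $\delta\le\theta^2$ give
$$
E(W)=\frac{T\,E(\theta^{1-J^*})}{(1-\theta)^2}\le\frac T{(1-\theta)^3}\le(1+4\theta)T.
$$
Also $E(J^*-1)\le2\delta$, so $E(J^*+W/T)\le5/2$. Substituting these bounds proves part 2. ∎

**Proof of Theorem 4.** For the upper bound, fix $\theta$ and put $s=\varepsilon/\{(1+5\theta)(2\ell)^{1/2}\}$. Take $N_p=Aa_p^{1/2}/s^2$ for $p<n$ and $N_n=1$. Then $S_*\le s^2$ and $T=A^2/s^2+1$. Let $K$ be the least even integer satisfying the first inequality in (6). The hypotheses give $K^2s^2/\ell\to0$ and $K(n+1)/T\to0$. Theorem 2 therefore applies eventually, with cost at most
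$$
\{1+o(1)\}(1+2\theta)(1+5\theta)^2\,2A^2\ell/\varepsilon^2.
$$
Now let $\theta\to0$ sufficiently slowly.

For the lower bound, assume $\varepsilon\le1/2$. For $p<n$, let $G_p(x)=x$ on $(0,\infty)$. Let $M_p$ draw from the gamma distribution with shape $1/a_p$ and scale $e^{u_p}$, regardless of the current state. Keep $M_n$ fixed. Then $v_{p,q}(1)=a_p$ for $p<q$, and $z_n$ is proportional to $\exp(\sum_pu_p)$.

Put $u=\varepsilon+2\varepsilon^2$, so that $e^{-u}<1-\varepsilon$ and $e^u>1+\varepsilon$. Let $P_0$ and $P_\pm$ be the laws of the algorithm when $u_p=0$ and when $u_p=\pm ua_p^{1/2}/A$. Let $z^\circ$ be the normalizing constant under $P_0$. One of the events $\{\hat z\le z^\circ\}$ and $\{\hat z\ge z^\circ\}$ has $P_0$-probability at least $1/2$. The first is a failure under $P_+$, and the second is a failure under $P_-$. Choose the corresponding alternative.

A call at time $p<n$ returning $x$ adds $-u_p/a_p+x(1-e^{-u_p})$ to the log likelihood ratio. Under $P_0$, this increment has conditional mean at least $-u^2e^{2u}/(2A^2)$ and conditional variance at most $u^2e^{2u}/A^2$, whichever $p$ is chosen. For an algorithm making at most $T$ calls, put $y=ue^uT^{1/2}/A$. By Chebyshev's inequality for the martingale part, the log likelihood ratio is at least $-y^2/2-2y$ with $P_0$-probability at least $3/4$. Therefore
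$$
\delta\ge\tfrac14\exp(-y^2/2-2y).\tag{9}
$$
It follows that $y^2\ge\{2-o(1)\}\log(1/\delta)$. Since $ue^u\sim\varepsilon$, this is the required bound. ∎

**Proof of Theorem 5, part 1.** Take $N_p=N=80na/\varepsilon^2$ and $f_p=Q_{p,n}(1)/z_n$. For each $k$, the sequence $\nu_p^k(f_p)$ is a martingale from $1$ to $Z_n^k/z_n$. By the proof of Theorem 1, its variance is at most $2S_n(1)\le\varepsilon^2/40$. Doob's inequality shows that the event
$$
\Omega=\Big\{\max_{p,k}|\nu_p^k(f_p)-1|\le\varepsilon\Big\}
$$
has probability at least $19/20$. On $\Omega$, $\bar\gamma_n(1)$ has relative error at most $\varepsilon$.

On $\Omega$, the Cauchy–Schwarz inequality also gives $1/4\le\nu_p^k(f_p)^2\le Z_p^k\nu_p^k(f_p^2)$. Hence, for $j\ne k$, Lemma 1 gives
$$
E\big(\mathbb I_\Omega\,Z_p^j/Z_p^k\big)\le4E\{Z_p^j\nu_p^k(f_p^2)\}=4\{1+v_{p,n}(1)\}\le8a.
$$
The cost at time $p$ is at most $2+(N/2)(1+Z_p^1/Z_p^2+Z_p^2/Z_p^1)$. The expectation of the total cost restricted to $\Omega$ is therefore at most $Ca^2n^2/\varepsilon^2$. Stopping at twenty times this bound adds at most $1/20$ to the failure probability. ∎

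**Models for the remaining lower bounds.** Fix integers $m,h\ge1$ with $(h+1)m\le n$, and a number $r\in[1,\varepsilon^{-2}]$. Put $\rho=\varepsilon^2/m^2$ and $u=20rm/\varepsilon$, and fix $b\in[\rho/r,1]$. A model is indexed by a set $\mathcal J\subset[m]$ and a switch $\omega\in\{0,1\}$. Its state is the history of a particle that evolves as follows.

- At each time $p<m$, a particle without a ticket acquires a round-1 ticket labelled $j\in[m]$ with probability $\rho_j$. Here $\rho_j=\rho/(rm)$ for $j\in\mathcal J$, and $\rho_j=\rho/m$ otherwise. Round-1 tickets with labels outside $\mathcal J$ are *decoys*. All other tickets are *live*.
- A round-$i$ ticket labelled $j$ is kept until it is drawn, at time $im+j-1$. Decoys always lose, and so do round-$h$ tickets if $\omega=0$. Every other ticket wins with probability $b$.
- A losing ticket is discarded. A winner in round $i<h$ receives a round-$(i+1)$ ticket with a uniformly distributed label. A winner in round $h$ becomes, and remains, a *champion*.

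Set $G_p=w_p/w_{p-1}$, where $w_{-1}=1$ and
$$
w_p=\begin{cases}
b^{-i},&\text{for a holder of a round-}i\text{ ticket to be drawn at time }p+1,\\
mrb^{1-i},&\text{for any other holder of a round-}i\text{ ticket},\\
1+ub^{-h},&\text{for a champion},\\
1,&\text{otherwise.}
\end{cases}
$$
The state space is finite, and the potentials do not depend on $(\mathcal J,\omega)$.

**Lemma 3.** *Let $\varepsilon\le1/2$. There is a universal constant $a^\star\ge2$ such that:*

1. *$z_n=1$ if $\omega=0$, and $1+10\varepsilon|\mathcal J|/m\le z_n\le11$ if $\omega=1$;*
2. *all these models belong to $\mathcal B(a^\star r)$;*
3. *if $h=r=1$ and $b=\varepsilon m^{-3/2}$, they belong to $\mathcal A(a^\star,\ldots,a^\star)$.*

*Proof.* No tickets remain after time $n-1$. Hence $z_n-1$ equals $\omega u$ times the probability of acquiring a live round-1 ticket. Since $m\rho\le1/2$, this probability lies between $|\mathcal J|\rho/(2r)$ and $|\mathcal J|\rho/r$. Part 1 follows from $u\rho/r=20\varepsilon/m$.

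Let $X_p$ be the history up to time $p$, and put $H_{p,q}=E(w_{q-1}\mid X_p)$. For $p<q$, definition (1) and $z_q\ge1$ give
$$
1+v_{p,q}(1)\le E(w_{p-1})\,E(H_{p,q}^2/w_{p-1}).\tag{10}
$$
The probability of ever holding a live round-$i$ ticket with a given label is at most $\rho b^{i-1}/r$. For a given decoy label it is at most $\rho$. At any time, tickets from at most two rounds are in circulation, and at most one label is drawn.

Consider the first factor in (10). Live tickets not drawn at time $p$ contribute at most $2m^2\rho\le1$, and such decoys at most $rm^2\rho\le1$. The label drawn at time $p$ contributes at most $\rho/(rb)\le1$ if it is live, and at most $r$ if it is a decoy. Champions contribute at most $z_n$, and the remaining particles at most $1$. So $E(w_{p-1})\le Cr$ when a decoy label is drawn at time $p$, and $E(w_{p-1})\le C$ otherwise.

For the second factor, take $q=n$. A holder of a live round-$i$ ticket has $H_{p,n}\le2ub^{1-i}$. A champion satisfies the same bound with $i=h+1$. The contributions are as follows.

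- Particles acquiring a live round-1 ticket at time $p$ contribute at most $4u^2\rho/r=1600r$.
- Particles winning in round $i$ at time $p$ contribute at most $(\rho b^i/r)(2ub^{-i})^2b^i=1600r$.
- Particles keeping a live round-$i$ ticket contribute at most $(m\rho b^{i-1}/r)(2ub^{1-i})^2/(mrb^{1-i})=1600$, for each of at most two values of $i$.
- Earlier champions contribute at most $z_n$.
- All other particles have $H_{p,n}\le z_n$, and contribute at most $z_n^2$.

The first two contributions are absent when a decoy label is drawn at time $p$. The product in (10) is therefore always at most $Cr$, which proves part 2.

For part 3, let $w'$ equal $w_{q-1}$ if the particle holds a ticket at time $q-1$, and zero otherwise. Then $w_{q-1}\le w_{n-1}+w'$. By (10) and the preceding bounds, it suffices to bound $E(H'^2/w_{p-1})$, where $H'=E(w'\mid X_p)$.

A particle with no ticket at time $p$ has $H'\le m^2\rho+\rho/b\le2$. A ticket holder has $H'\le m$, unless its label is drawn at time $q$, in which case $H'\le1/b$. Each label is acquired at time $p$ with probability at most $\rho/m$, and then $w_{p-1}=1$. It is kept at time $p$ with probability at most $\rho$, and then $w_{p-1}=m$. Holders therefore contribute at most $2(\rho/m)(m^3+b^{-2})\le4$. ∎

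For a fixed $\mathcal J$, couple the runs of an algorithm under $\omega=0$ and $\omega=1$ so that they agree until a call returns a champion. If $|\mathcal J|\ge m/2$, no output is accurate for both models, because $(1-\varepsilon)(1+5\varepsilon)>1+\varepsilon$. An algorithm that succeeds with probability at least $9/10$ in both must therefore satisfy
$$
\operatorname{pr}_{\omega=1}(\text{some call returns a champion})\ge4/5.\tag{11}
$$

**Proof of Theorem 5, part 2.** If $a\le a^\star$, use (9) with $a_p=a$ and $\delta=1/10$. Otherwise take $h=1$, $m=\lfloor n/2\rfloor$, $r=a/a^\star$ and $b=\rho/r$. Then $r^2\le m$, and the models belong to $\mathcal B(a)$. Consider an algorithm making at most $T$ calls. If $T>m/(2\rho)$, then $T>r^2/(2\rho)$ and the bound holds. Assume the contrary, and choose $\mathcal J$ uniformly among the subsets of $[m]$.

Under $\omega=0$, the likelihood of the history of calls depends on $\mathcal J$ only through
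$$
\Big(1-\sum_j\rho_j\Big)^{t_0}\prod_j\rho_j^{t_j}.
$$
Here $t_j$ counts the calls that issued label $j$, and $t_0\le T$ counts the unsuccessful opportunities to issue a ticket. Suppose that $t_j\ge1$. Conditionally on the membership of the other labels, the posterior odds that $j\in\mathcal J$ are at most
$$
r^{-1}(1+2\rho/m)^T\le e/r.
$$

A call can draw label $j$ only after that label has been issued. Under $\omega=0$, each call therefore draws a live ticket with probability at most $e/r$. In the coupled run, such a draw produces a champion with probability $b$. Averaged over $\mathcal J$, the probability in (11) is thus at most $eTb/r$. Since $|\mathcal J|\ge m/2$ with probability at least $1/2$, we obtain $eTb/r\ge2/5$. Hence
$$
T\ge\frac{2r^2}{5e\rho}\ge\frac{a^2n^2}{C\varepsilon^2}.\qquad∎
$$

**Proof of Theorem 6.** Take $r=1$, $\mathcal J=[m]$ and $\omega=1$. Let $\mu_i$ be the expected number of calls that issue a round-$i$ ticket, with $\mu_{h+1}$ referring to new champions. Then $\mu_1\le T\rho$.

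Labels are uniform given the past, so a given label is ever issued for round $i$ with probability at most $\mu_i/m$. If label $j$ is issued, at most $T_{im+j-1}$ calls can draw it. Hence
$$
\mu_{i+1}\le b\sum_{j\in[m]}T_{im+j-1}\frac{\mu_i}m\le\frac{Tb}m\,\mu_i.
$$
A champion therefore appears with probability at most $T\rho(Tb/m)^h$. For a two-stage procedure, apply this bound to the first run, and conditionally to the second. In either case (11) implies
$$
T\rho\,(Tb/m)^h\ge2/5.
$$

For part 1, take $h=\lceil\log n\rceil$, $m=\lfloor n/(h+1)\rfloor$ and $b=\rho$. Then $T\rho/m\ge\{2/(5m)\}^{1/(h+1)}\ge1/e$, so $T\ge m^3/(e\varepsilon^2)$.

For part 2, take $h=1$, $m=\lfloor n/2\rfloor$ and $b=\varepsilon m^{-3/2}$. Then $T^2\ge2m^{9/2}/(5\varepsilon^3)$. In both cases, Lemma 3 places the models in the required class. ∎

**Proof of Proposition 1.** For $p\le q$, put $h_{p,q}(x)=z_pQ_{p,q}(1)(x)/z_q$. This is the density of $Y_{p:q-1}$ given $X_p=x$, divided by its density given $Y_{0:p-1}$. The densities are positive, so $q\mapsto h_{p,q}(x)$ is a martingale of mean one in the filtration $\sigma(Y_{0:q-1})$. We may assume that $E\{S_n(1)\}<\infty$. By Jensen's inequality, $v_{p,q}(1)=\eta_p\{(h_{p,q}-1)^2\}$ is a submartingale in $q$, starting from $v_{p,p}(1)=0$. Hence $S_q(1)$ is a non-negative submartingale, and Doob's maximal inequality gives the result. ∎
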